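# Sharp confidence limits for approximate stationarity in multiobjective optimization with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li's bundle method for multiobjective optimization seeks a point with stationarity residual at most $2\bar\theta$, where $\bar\theta$ bounds the subgradient errors. I determine what can be guaranteed below this level when the function values are also inexact. Firstly, for smooth nonconvex problems of dimension at least two and arbitrarily large curvature, the optimal probability of returning a point with residual at most $\kappa\bar\theta$ is $\sqrt{1-\kappa^{-2}}$ for $1\le\kappa\le\sqrt2$ and $\kappa/2$ for $\sqrt2\le\kappa\le2$. No number of oracle calls improves it. An algorithm that knows the error bounds and problem constants approaches it with polynomially many calls, and nearly preserves feasibility and all objective values if the value errors are small. Secondly, for unconstrained smooth pseudoconvex problems with a minimizer in a known ball, residual $(1+\varepsilon)\bar\theta$ can be reached with any confidence below one. The number of calls is dimension-free, but doubly exponential in the other parameters. Thirdly, in high dimension and with value errors of order $\bar\theta^2/L$, where $L$ is the curvature bound, confidence $2/3$ at this residual requires a number of calls exponential in a power of $1/\varepsilon$, even for strongly convex objectives with condition number four.

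**Keywords:** multiobjective optimization; improvement function; inexact oracle; approximate stationarity; lower bound; pseudoconvexity

**Mathematics Subject Classification:** 65K10, 68Q17, 90C26, 90C29

## List of symbols

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $B_\rho(x)$ | Euclidean norm, closed ball of radius $\rho$ about $x$ |
| $\partial f$ | Clarke subdifferential |
| $H$, $r$ | improvement function, stationarity residual |
| $\bar\sigma$, $\bar\theta$ | bounds on the value errors and the subgradient errors |
| $x^1$, $\hat x$ | starting point, output of an algorithm |
| $u_+$ | $\max\{u,0\}$ |

## 1. Introduction

Problems with several conflicting objectives are common in engineering and economics [2]. Their data often come from simulations or inner optimization problems, so that values and subgradients carry errors which do not vanish. One then needs to know how nearly stationary the returned point can be.

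Redistributed bundle methods [3] have been adapted to such errors. For one objective, Hare, Sagastizábal and Solodov [4] obtain cluster points with residual at most $\bar\theta$. Li [1] treats several objectives and a constraint through the improvement function $H$, and states the conclusion
$$0\in\partial H(\bar x,\bar x)+2B_{\bar\theta}(0). \tag{1.1}$$
Both results assume properties of the run, notably bounded convexification parameters. Asymptotic results for inexact subgradient methods are given in [5, 6].

For smooth functions, Ajalloeian and Stich [7] show that a random iterate of the gradient method has mean squared residual at most $\bar\theta^2+\varepsilon$. By Markov's inequality, its residual is at most $\kappa\bar\theta$ with probability about $1-\kappa^{-2}$ or more. Repetition does not obviously raise this probability, because the true residual cannot be observed. Stopping rules based on the observed gradient are studied in [8], limits on the objective gap of convex problems in [9], and biased stochastic derivatives in [10]. I know of no earlier determination of the optimal probability.

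In this paper, I ask how far the constant 2 in (1.1) can be lowered for a point that an algorithm actually returns, with no assumption on the run. The answer is given by
$$q(\kappa)=\begin{cases}0,&0<\kappa\le1,\\ \sqrt{1-\kappa^{-2}},&1\le\kappa\le\sqrt2,\\ \kappa/2,&\sqrt2\le\kappa\le2,\\ 1,&\kappa\ge2.\end{cases} \tag{1.2}$$
For smooth nonconvex problems with $n\ge2$, $\bar\sigma>0$ and arbitrarily large curvature, $q(\kappa)$ is the optimal confidence for residual $\kappa\bar\theta$. If the output must be nearly feasible and nearly no worse than the start, the matching algorithm needs $\bar\sigma$ to be small, independently of the curvature. Thus Li's constant is the smallest at which the confidence can approach one. The same proof gives the optimal expectation of every nondecreasing Lipschitz loss. In particular, the level $\bar\theta$ known for the second moment can be attained for the third moment and for no higher one.

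Li uses pseudoconvexity to pass from stationarity to weak Pareto optimality. I show that, for smooth unconstrained problems with a minimizer in a known ball, this hypothesis also removes the barrier (1.2), at a cost independent of the dimension. I also show that this cost cannot be polynomial in the reciprocal of the accuracy.

Section 2 fixes the model and solves an extremal problem. Section 3 constructs the example and two algorithms. Section 4 proves the main theorems, and Section 5 draws conclusions.

## 2. Preliminaries

Consider the problem
$$\min\ \{f_1(x),\dots,f_h(x)\}\quad\text{s.t.}\quad c(x)\le0, \tag{2.1}$$
with locally Lipschitz data on $R^n$. Its improvement function is
$$H(x,y)=\max\{f_1(x)-f_1(y),\dots,f_h(x)-f_h(y),\,c(x)\}.$$
The *residual* $r(x)$ is the distance from $0$ to the convex hull of the sets $\partial f_i(x)$, together with $\partial c(x)$ if $c(x)\ge0$. For Clarke regular data and feasible $x$, it equals $\operatorname{dist}(0,\partial H(x,x))$. Thus (1.1) says that $r(\bar x)\le2\bar\theta$. In an unconstrained problem, $c$ is omitted.

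At a queried point, an *admissible oracle* returns for each function a number within $\bar\sigma$ of its value and a vector within $\bar\theta$ of its subdifferential. In [1] all functions share the same value error at a point. The lower bounds below respect this restriction, and the algorithms do not need it.

An *algorithm* is a measurable, possibly randomized rule that chooses queries and an output $\hat x$ from the answers. It may know $\bar\sigma$, $\bar\theta$ and the constants of the problem class. It may also make infinitely many queries and select a cluster point. Only oracle calls are counted. Dividing the data by $\bar\theta$, I take $\bar\theta=1$ unless $\bar\theta$ is displayed.

Let $\mathcal S(G,L,\Delta)$ be the class of problems whose data are $G$-Lipschitz with $L$-Lipschitz gradients, and which satisfy $c(x^1)\le0$ and $f_1(x^1)-\inf f_1\le\Delta$.

A differentiable function $f$ is *pseudoconvex* if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$. Let $\mathcal P(L,R)$ consist of the pseudoconvex functions with $L$-Lipschitz gradient and a global minimizer in $B_R(0)$.

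For nondecreasing $\ell:[0,\infty)\to[0,\infty)$, put
$$V(\ell)=\sup\ \mathbb E\,\ell(|X-\mathbb EX|),$$
where $X$ ranges over random vectors in the unit ball of a finite-dimensional Euclidean space. I call $\ell$ a *loss* if it is also Lipschitz, and write $D>0$ for a Lipschitz constant.

**Lemma 2.1.** *(i) $V(\ell)$ is the supremum of $\mathbb E\,\ell(\sqrt{1-a^2+2aY})$ over $a\in[0,1)$ and real random variables $Y$ with $\mathbb EY=0$ and $|Y-a|\le1$.*

*(ii) $V(\mathbf 1_{[\kappa,\infty)})=1-q(\kappa)$ for every $\kappa>0$.*

*(iii) Write $V_p$ for the value of $V$ at $\ell(u)=u^p$. Then $V_p=1$ for $1\le p\le3$, while for $p>3$,*
$$V_p=\max_{0\le a\le1}\tfrac12(1-a^2)\big[(1+a)^{p-1}+(1-a)^{p-1}\big]>1. \tag{2.2}$$

*Proof.* (i) Write $\mathbb EX=-ae$ with $a\ge0$ and $|e|=1$. Put $P=X+ae$ and $Y=\langle P,e\rangle$. Then $\mathbb EY=0$ and $|Y-a|\le1$, and $|P-ae|\le1$ gives $|P|^2\le1-a^2+2aY$. Conversely, equality holds for $X=(Y-a,\pm\sqrt{1-(Y-a)^2})$ with an independent fair sign. The case $a=1$ forces $P=0$ and can be dropped.

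(ii) The variable $Z=1-a^2+2aY$ is an arbitrary variable in $[(1-a)^2,(1+a)^2]$ with mean $1-a^2$. This settles $\kappa\ge2$, and the choice $a=0$ settles $\kappa\le1$.

Let $1<\kappa<2$ and $u=1-a$. The event $Z\ge\kappa^2$ is possible only if $u\le2-\kappa$. In that case Markov's inequality for $Z-u^2$ gives
$$\mathbb P(Z\ge\kappa^2)\le\frac{2u(1-u)}{\kappa^2-u^2},$$
with equality when $Z$ takes only the values $u^2$ and $\kappa^2$. The derivative of this fraction has the sign of $u^2-2\kappa^2u+\kappa^2$. This quadratic decreases on $[0,1]$ and equals $2(\kappa-1)(\kappa^2-2)$ at $u=2-\kappa$.

For $\kappa\ge\sqrt2$, the maximum is therefore attained at $u=2-\kappa$ and equals $1-\kappa/2$. For $\kappa\le\sqrt2$, it is attained at $u=\kappa^2-\kappa\sqrt{\kappa^2-1}$ and equals $2-1/u=1-\sqrt{1-\kappa^{-2}}$.

(iii) For $p\ge2$, convexity shows that $\mathbb EZ^{p/2}$ is largest when $Z$ takes only the two endpoint values. This gives the maximum in (2.2). For $p=3$ the maximized expression is $1-a^4$, so $V_3=1$. Hölder's inequality and the choice $a=0$ give $V_p=1$ for $p\le3$. For $p>3$, the expression is $1+\frac12p(p-3)a^2+O(a^4)$, which exceeds one for small $a>0$. □

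I use two further facts. First, if $\varphi$ is $G$-Lipschitz on $R^n$, then its mean $\varphi^\rho(x)$ over $B_\rho(x)$ is $G$-Lipschitz and within $G\rho$ of $\varphi(x)$. The gradient $\nabla\varphi^\rho(x)$ is the mean of $\nabla\varphi$ over that ball, and it is $nG/\rho$-Lipschitz by the divergence theorem.

The second is Babichenko's extension to randomized algorithms of the lower bound of Hirsch, Papadimitriou and Vavasis [14].

**Theorem 2.1.** [15] *There are constants $\lambda_0,c_0>0$ and $\varepsilon_0\in(0,1)$ such that the following holds for all large $k$. Suppose that, for every map $\Gamma:[0,1]^k\to[0,1]^k$ that is $\lambda_0$-Lipschitz in the maximum norm, a randomized algorithm finds $y$ with $\|\Gamma(y)-y\|_\infty\le\varepsilon_0$ with probability at least $1/6$. Then it makes at least $2^{c_0k}$ evaluations of $\Gamma$ in the worst case.*

## 3. Example construction and algorithms

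### 3.1. A random valley and its available information

The example is a valley with a finely corrugated floor. Prescribing the distribution of a gradient through oscillations on two scales is the lamination idea from the calculus of variations; see [11]. Here the oscillations are shifted at random, and a single oracle hides the shift.

Fix a loss $\ell$ and $\eta\in(0,1/10)$. There are $a\in[0,1)$ and a smooth $2\pi$-periodic function $Y$, with mean zero and $|Y-a|<1$, such that $b=\sqrt{1-(Y-a)^2}$ satisfies
$$\frac1{2\pi}\int_0^{2\pi}\ell\big(\sqrt{Y^2+b^2}\big)\ge V(\ell)-\eta. \tag{3.1}$$
Indeed, $Y^2+b^2=1-a^2+2aY$. It suffices to realize a nearly optimal variable from Lemma 2.1(i) as a periodic function, mollify it, and multiply it by a number slightly below one. Let $A$ be a periodic primitive of $Y$.

I use two coordinate systems in the plane. The *straight version* has $x=(t,z)$, and the *circular version* has $x=(1+z)(\cos t,\sin t)$. Vectors are written in the corresponding orthonormal frame.

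Let $\nu$ be a large integer and put $w=\nu^{-2}$. Choose smooth functions as follows.

- The cutoff $\chi:R\to[0,1]$ equals one for $|z|\le\eta/2$, vanishes for $|z|\ge\eta$, and does not depend on $\nu$.
- The function $\Lambda$ satisfies $|\Lambda|\le4w$ and $|\Lambda'|\le1$, with $\Lambda'(z)=\operatorname{sign}z$ for $\eta w\le|z|\le3w$.
- The function $U$ vanishes on $[-w,w]$ and satisfies $zU'(z)\ge0$ and $|U'|\le4$, with $|U'(z)|=4$ for $|z|\ge2w$. In the circular version, the last condition is imposed only for $z\ge-1/2$, and $U$ is constant for $z\le-3/4$.

Let $\omega_1$ and $\omega_2$ be independent and uniform on $[0,2\pi]$ and $[-w,w]$, respectively. Define
$$\psi_\omega=\chi(z)\big[\nu^{-1}A(\nu t+\omega_1)+b(\nu t+\omega_1)\Lambda(z-\omega_2)\big],\qquad f_\omega=\frac{\psi_\omega+U(z)}{1+3\eta}.$$
The oracle returns the value and vector
$$\frac{U(z)}{1+3\eta}\quad\text{and}\quad\frac{(a,U'(z))}{1+3\eta}. \tag{3.2}$$
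At the center of the circle, it returns the zero vector instead. These answers do not depend on $\omega$.

**Lemma 3.1.** *For all large $\nu$, both versions have the following properties.*

*(i) The function $f_\omega$ is smooth and 6-Lipschitz, and its Hessian is bounded uniformly in $x$ and $\omega$. The oracle (3.2) has gradient error at most one and value error $O(1/\nu)$.*

*(ii) For every $x$, with $z\ge-1/2$ in the circular version,*
$$\mathbb E_\omega\,\ell(|\nabla f_\omega(x)|)\ge(1-\eta)(V(\ell)-\eta)-9D\eta.$$

*Proof.* (i) Evaluate $Y$ and $b$ at $\nu t+\omega_1$, and put
$$P=\chi(z)\,\big(Y,\ b\Lambda'(z-\omega_2)\big).$$
Uniformly in $x$ and $\omega$, we have $\psi_\omega=O(1/\nu)$ and $(\partial_t\psi_\omega,\partial_z\psi_\omega)=P+O(1/\nu)$. In the circular version, the first component of the gradient is $\partial_t\psi_\omega/(1+z)$, and $|z|\le\eta$ on the support of $\psi_\omega$. Since $|Y|\le2$, both versions satisfy
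$$|\nabla\psi_\omega-P|\le3\eta \tag{3.3}$$
for large $\nu$.

The vector $P$ is a convex combination of $0$, $(Y,b)$ and $(Y,-b)$, all of which lie in $B_1((a,0))$. Hence $|P-(a,0)|\le1$ and $|P|\le2$. Together with (3.3), this gives the error and Lipschitz bounds. In the circular version, $f_\omega$ is well defined because $\nu$ is an integer, and it is constant near the center. The Hessian bound follows from periodicity, the cutoff, and the fact that $U$ is affine for large $|z|$.

(ii) Put $v=\sqrt{Y^2+b^2}\le2$. If $|z|\ge2w$, then $|P+(0,U')|\ge4-2\ge v$.

Suppose that $|z|<2w$, so that $\chi(z)=1$ and $|z-\omega_2|\le3w$. With probability at least $1-\eta$ we have $|z-\omega_2|\ge\eta w$, and then $P=(Y,b\operatorname{sign}(z-\omega_2))$. The number $U'(z)$ is zero or has the sign of $z-\omega_2$. So again $|P+(0,U')|\ge v$.

Thus, on an event of probability at least $1-\eta$ that depends only on $\omega_2$,
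$$|\nabla f_\omega(x)|\ge\frac{v-3\eta}{1+3\eta}\ge v-9\eta.$$
The variable $v$ depends only on $\omega_1$, and $\mathbb E\ell(v)\ge V(\ell)-\eta$ by (3.1). The claim follows. □

### 3.2. Direction finding and a loss-matched algorithm

Given an observed gradient $g$, let $d(g)$ be the least-norm solution of
$$\min_{|d|\le D}\ \max_{|p-g|\le1}\ \{\ell(|p|)-\langle p,d\rangle\}. \tag{3.4}$$
By symmetry, $d(g)$ is a multiple of $g$. The subproblem therefore chooses a step size suited to the loss.

**Lemma 3.2.** *For all $p,g\in R^n$,*
$$\ell(|p|)\le V(\ell)+\langle p,d(g)\rangle+2D(|p-g|-1)_+.$$

*Proof.* By the minimax theorem, the value of (3.4) is the maximum of $\mathbb E\ell(|P|)-D|\mathbb EP|$ over random vectors $P\in B_1(g)$. Since $\ell$ is $D$-Lipschitz, this expression is at most $\mathbb E\ell(|P-\mathbb EP|)\le V(\ell)$. This proves the claim for $p\in B_1(g)$. It extends to all $p$ because $p\mapsto\ell(|p|)-\langle p,d(g)\rangle$ is $2D$-Lipschitz. □

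Put $\phi_0=c$ and $\phi_i=f_i-f_i(x^1)$, so that $H(\cdot,x^1)=\max_j\phi_j$. Subtracting $2\bar\sigma$ from the observed values of these functions gives numbers $\tilde\phi_j$ with
$$\phi_j-4\bar\sigma\le\tilde\phi_j\le\phi_j. \tag{3.5}$$

**A Loss-Matched Algorithm (LMA):**

**Step 0 (Initialization)** Given $\varepsilon,\tau>0$, set $k=1$ and
$$\beta=\frac{\tau^2}{8\Delta},\quad L'=\beta L+(h+1)(\tau L+G^2),\quad\gamma=\frac{\varepsilon\beta^2}{L'D^2},\quad N=\Big\lceil\frac{\beta\Delta}{\gamma\varepsilon}\Big\rceil.$$

**Step 1 (Improvement Test)** If $k>N$, go to Step 3. Otherwise query $x^k$, obtaining $\tilde\phi_j$ and observed gradients $g_j$ for $0\le j\le h$. If $\max_j\tilde\phi_j>\tau/2$, go to Step 3.

**Step 2 (Move)** Put $\mu_1=\beta+(\tilde\phi_1)_+$ and $\mu_j=(\tilde\phi_j)_+$ for $j\ne1$. Set
$$W=\sum_j\mu_j,\qquad g^k=\frac1W\sum_j\mu_jg_j,\qquad x^{k+1}=x^k-\frac\gamma W\,d(g^k).$$
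Increase $k$ by one and go to Step 1.

**Step 3 (Output)** Return a uniformly random member of $x^1,\dots,x^{k-1}$.

Returning a random iterate is a standard device [12].

### 3.3. A chain algorithm for pseudoconvex objectives

Let $f_1\in\mathcal P(L,R)$ and $\varepsilon,\delta\in(0,1)$. After rescaling, and enlarging $R$ if necessary, assume that $L=\bar\theta=1$ and $R\ge1$. Put
$$s=\varepsilon/36,\qquad\alpha=s^2/(2R),\qquad Q=2R/s.$$
Let $g(z)$ be the observed gradient of $f_1$ at $z$; no point is queried twice. Define
$$T(z)=(1-\alpha)\big(z-s\,g(z)/|g(z)|\big),$$
with $0/0=0$. Since $\alpha Q=s$, the map $T$ sends $B_Q(0)$ into itself.

**Lemma 3.3.** *Let $\varphi\in\mathcal P(1,R)$ satisfy $|\nabla\varphi(z)-g(z)|\le1$. Suppose that $|x-z|\le s^2$ and $|\nabla\varphi(x)|\ge1+\varepsilon/2$. Then every $x'$ with $\varphi(x')\ge\varphi(x)-s^2$ satisfies*
$$\langle\nabla\varphi(x'),T(z)-x'\rangle\le-s^2|\nabla\varphi(x')|.$$

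*Proof.* We may assume $\nabla\varphi(x')\neq0$. Put $v=\nabla\varphi(x')/|\nabla\varphi(x')|$, $p=\nabla\varphi(x)$ and $g=g(z)$. Since $|p-g|\le1+\varepsilon/4<|p|$, the unit vector $e=g/|g|$ is defined. From $2\langle p,g\rangle\ge|g|^2+|p|^2-(1+\varepsilon/4)^2$ we obtain
$$\langle p,e\rangle\ge\sqrt{|p|^2-(1+\varepsilon/4)^2}\ge|p|-1-\varepsilon/4\ge\varepsilon|p|/6=6s|p|.$$
The point $y=z-se+2s^2v$ is within $3s^2$ of $x-se$. Therefore
$$\varphi(y)\le\varphi(x)-3s^2|p|+\tfrac12(s+3s^2)^2\le\varphi(x)-2s^2<\varphi(x').$$
Pseudoconvexity gives $\langle v,z-se-x'\rangle\le-2s^2$. Applied to a minimizer in $B_R(0)$, it also gives $\langle v,-x'\rangle\le R$. Hence
$$\langle v,T(z)-x'\rangle\le-2s^2(1-\alpha)+\alpha R\le-s^2.\qquad\square$$

**A Chain Algorithm (CA):**

**Step 0 (Initialization)** Start with the chain consisting of $y^0=0$, and set
$$M=\Big\lceil\frac{Q^2}{s^4}\Big\rceil,\quad m=\Big\lceil\frac{16Q^2}{\delta^2s^4}\Big\rceil,\quad J=\Big\lceil\frac{2Q^2}{s^2}\Big\rceil+2,\quad K=\Big\lfloor\frac{2J^m}\delta\Big\rfloor+1.$$

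**Step 1 (Chain Extension)** For $k=1,\dots,K$, take every chain $(y^0,\dots,y^{k-1})$ and every average $z$ of $M$ of its entries, with repetitions allowed. Query $z$ and form the chain $(y^0,\dots,y^{k-1},T(z))$.

**Step 2 (Output)** Let $\mathcal Z$ be the set of queried points. Let $\mathcal V$ consist of all $\varphi\in\mathcal P(1,R)$ with $|\nabla\varphi-g|\le1$ on $\mathcal Z$. Draw $\hat x$ from a probability distribution $\pi^*$ on $\mathcal Z$ that minimizes
$$\max_{\varphi\in\mathcal V}\ \pi^*\{z:|\nabla\varphi(z)|>1+\varepsilon\}. \tag{3.6}$$

Only finitely many subsets of $\mathcal Z$ occur in (3.6), so this minimization is a finite matrix game.

## 4. Confidence analysis

I first treat general nonconvex problems, where the lower and upper bounds coincide, and then pseudoconvex problems.

**Theorem 4.1.** *Let $\ell$ be a loss, $h\ge1$ and $\varepsilon,\bar\sigma,\tau,\Delta>0$. There is an $L$ with the following properties.*

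*(i) For $n\ge2$, every algorithm, with any number of calls, has*
$$\mathbb E\,\ell(r(\hat x))\ge V(\ell)-\varepsilon \tag{4.1}$$
*for some problem in $\mathcal S(6,L,\Delta)$ and some admissible oracle. The problem can be taken unconstrained.*

*(ii) For $n=2$, consider only problems in $\mathcal S(6,L,\Delta)$ with coercive data, and hence compact feasible sets. Every algorithm that ensures $c(\hat x)\le\tau$ on these problems satisfies (4.1) on one of them.*

*Proof.* Choose $\eta$ so that the bound in Lemma 3.1(ii) is at least $V(\ell)-\varepsilon$. Take
$$f_1=\dots=f_h=f_\omega,\qquad c=f_\omega-\tfrac12,$$
with $x^1$ at $t=z=0$. Use (3.2) for every function, subtracting $1/2$ from the value for $c$. Then $r=|\nabla f_\omega|$, whether or not the constraint is kept. Since $\psi_\omega=O(1/\nu)$ and $U\ge0$, for large $\nu$ the oracle is admissible and all these problems lie in one class $\mathcal S(6,L,\Delta)$.

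The answers do not depend on $\omega$, so $\hat x$ is independent of $\omega$. For (i), use the straight version and let the data ignore any further variables. Lemma 3.1(ii) and Fubini's theorem give (4.1) on average over $\omega$, and hence for some $\omega$.

For (ii), the rescaling $f\mapsto2\tau f(\cdot/(2\tau))$ reduces the claim to $\tau=1/2$. Use the circular version. For $|z|\ge1/2$ we have $U\ge2-8w$, so $c>1/2$ when $\nu$ is large. The output must therefore satisfy $|z|<1/2$, and the same argument applies. □

For nonsmooth data, define the Goldstein residual $r_\rho(x)$ in the same way as $r(x)$, with each subdifferential replaced by its union over $B_\rho(x)$.

**Theorem 4.2.** *Let $\ell$ be a loss and $\varepsilon,\tau>0$. Put*
$$\sigma_0=\min\Big\{\frac\tau8,\ \frac{\varepsilon\tau^2}{32(h+1)GD\Delta}\Big\},$$
*which does not depend on $L$ or $n$.*

*(i) If $\bar\sigma\le\sigma_0$, then on $\mathcal S(G,L,\Delta)$ the LMA makes at most $N$ calls and ensures*
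$$H(\hat x,x^1)\le\tau,\qquad\mathbb E\,\ell(r(\hat x))\le V(\ell)+3\varepsilon.$$

*(ii) For unconstrained problems, without the requirement on $H$, the same loss bound is attainable for every $\bar\sigma$ with $\lceil LD^2\Delta/\varepsilon^2\rceil$ calls. No bound $G$ is needed.*

*(iii) Suppose that the data are only $G$-Lipschitz and Clarke regular, as in the lower-$C^1$ case. Let $\rho>0$, $c(x^1)\le0$, $f_1(x^1)-\inf f_1+G\rho\le\Delta$ and $\bar\sigma+G\rho\le\sigma_0$. Then polynomially many calls suffice to ensure $H(\hat x,x^1)\le2\tau$ and $\mathbb E\,\ell(r_\rho(\hat x))\le V(\ell)+4\varepsilon$.*

*Proof.* (i) Let $x^1,\dots,x^{k_*}$ be the possible outputs. By (3.5), $k_*\ge1$, and each of these points satisfies $H(x^k,x^1)\le\tau/2+4\bar\sigma\le\tau$.

Put $p^k=W^{-1}\sum_j\mu_j\nabla\phi_j(x^k)$, so that $|p^k-g^k|\le1$. By (3.5), $\mu_0>0$ implies $c(x^k)>0$. Hence $r(x^k)\le|p^k|$.

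Consider the potential
$$\Phi=\beta\phi_1+\tfrac12\sum_{j=0}^h(\phi_j)_+^2.$$
It satisfies $\Phi(x^1)=0$ and $|\nabla\Phi(x^k)-Wp^k|\le4(h+1)G\bar\sigma$. The inequality $(u+v)_+^2\le u_+^2+2u_+v+v^2$, together with $\phi_j(x^k)\le\tau$, gives
$$\Phi(x^k+e)\le\Phi(x^k)+\langle\nabla\Phi(x^k),e\rangle+\tfrac12L'|e|^2\quad\text{for all }e.$$
Since $W\ge\beta$ and $|d(g^k)|\le D$, it follows that
$$\frac{\Phi(x^{k+1})-\Phi(x^k)}\gamma\le-\langle p^k,d(g^k)\rangle+\frac{4(h+1)GD\bar\sigma}\beta+\frac{\gamma L'D^2}{2\beta^2}.$$
Each of the last two terms is at most $\varepsilon$. Summing and applying Lemma 3.2 yields
$$\frac1{k_*}\sum_{k=1}^{k_*}\ell(|p^k|)\le V(\ell)+2\varepsilon-\frac{\Phi(x^{k_*+1})}{\gamma k_*}. \tag{4.2}$$
If the test $\max_j\tilde\phi_j>\tau/2$ stopped the run, then $\Phi(x^{k_*+1})\ge-\beta\Delta+\tau^2/8=0$. Otherwise $k_*=N$, and the last term in (4.2) is at most $\beta\Delta/(\gamma N)\le\varepsilon$.

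(ii) Iterate $x^{k+1}=x^k-\gamma d(g^k)$, where $g^k$ is the observed gradient of $f_1$ and $\gamma=\varepsilon/(LD^2)$. Return a uniformly random queried iterate. The calculation in (i) applies with $\Phi=\phi_1$ and $W=1$, and it uses no function values.

(iii) Run the LMA on $f_i^\rho$ and $c^\rho-G\rho$, with $L=nG/\rho$ and value error $\bar\sigma+G\rho$. The new constraint lies between $c-2G\rho$ and $c$. Hence $x^1$ remains feasible, $r_\rho(x^k)\le|p^k|$, and the original improvement function is at most $\tau+2G\rho\le2\tau$ at the output.

Estimate each gradient by averaging the answers at $I$ independent uniform points of $B_\rho(x^k)$. A regular Lipschitz function has $\partial f=\{\nabla f\}$ almost everywhere. The error for function $j$ at iteration $k$ is therefore at most $1+\zeta_{jk}$, where $\mathbb E\zeta_{jk}^2\le G^2/I$. By Lemma 3.2, this adds at most $2D\max_{j,k}\zeta_{jk}$ to (4.2). The expectation of this term is at most $2DG\sqrt{(h+1)N/I}$. Take $I=\lceil4D^2G^2(h+1)N/\varepsilon^2\rceil$. □

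Call a bound on the residual *attainable* if, for all $n,h,G,\Delta,\tau$, there is a $\bar\sigma>0$ such that, for every $L$, some algorithm ensures both the bound and $H(\hat x,x^1)\le\tau$ on $\mathcal S(G,L,\Delta)$.

**Corollary 4.1.** *(i) The supremum of the attainable lower bounds on $\mathbb P(r(\hat x)\le\kappa\bar\theta)$ is $q(\kappa)$.*

*(ii) For $p\ge1$, the infimum of the attainable upper bounds on $\mathbb E\,r(\hat x)^p$ is $V_p\bar\theta^p$. It equals $\bar\theta^p$ if and only if $p\le3$.*

*The same values hold for unconstrained problems with any fixed $\bar\sigma>0$, if the requirement on $H$ is dropped.*

*Proof.* For small $\eta>0$, choose losses $\ell_-$ and $\ell_+$ with
$$\mathbf 1_{[\kappa+\eta,\infty)}\le\ell_-\le\mathbf 1_{(\kappa,\infty)}\le\ell_+\le\mathbf 1_{[\kappa-\eta,\infty)}.$$
Apply Theorem 4.1 to $\ell_-$ and Theorem 4.2 to $\ell_+$. Lemma 2.1(ii) and the continuity of $q$ give (i). For (ii), truncate $u^p$ at $u=\max\{G,2\}$. The result is a loss, and the truncation changes neither $V_p$ nor $r^p$. □

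For example, the optimal median residual is $2\bar\theta/\sqrt3$, and confidence $0.95$ requires the level $1.9\bar\theta$.

The straight valley has a global minimizer within $O(1/\nu)$ of $x^1$. Pseudoconvexity therefore cannot be dropped from the next theorem.

**Theorem 4.3.** *Suppose that (2.1) is unconstrained and $f_1\in\mathcal P(L,R)$. For all $\varepsilon,\delta\in(0,1)$ and every $\bar\sigma$, the CA ensures*
$$\mathbb P\big(r(\hat x)\le(1+\varepsilon)\bar\theta\big)\ge1-\delta.$$
*With $\bar R=\max\{1,LR/\bar\theta\}$, it makes at most $\exp\exp O\big(\bar R^2\varepsilon^{-6}\delta^{-2}\log(2\bar R/\varepsilon)\big)$ calls, independently of $n$.*

*Proof.* Use the normalization of Section 3.3. The number of calls is at most $K(K!)^M$, which gives the stated bound. Since $f_1\in\mathcal V$ and $r\le|\nabla f_1|$, it suffices to show that the game (3.6) has value at most $\delta$.

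Suppose that it does not. By the minimax theorem, there is a finitely supported distribution $\pi$ on $\mathcal V$ such that
$$\pi\{\varphi:|\nabla\varphi(z)|>1+\varepsilon\}>\delta\quad\text{for every }z\in\mathcal Z. \tag{4.3}$$
Let $\lambda:[0,\infty)\to[0,1]$ be continuous, equal to zero up to $1+\varepsilon/2$, and equal to one from $1+3\varepsilon/4$ on. Define the continuous fields
$$v_\varphi=\lambda(|\nabla\varphi|)\frac{\nabla\varphi}{|\nabla\varphi|},\qquad F=\mathbb E_\pi v_\varphi.$$

I first select one of the chains formed by the algorithm. Given $y^0,\dots,y^{k-1}$, let $C_k\subset B_Q(0)$ be their convex hull. Brouwer's theorem, applied to $u\mapsto\operatorname{proj}_{C_k}(u-F(u))$, gives a point $u^k\in C_k$ with
$$\langle F(u^k),y-u^k\rangle\ge0\quad\text{for all }y\in C_k. \tag{4.4}$$
Following Maurey's sampling argument [13], average $M$ independent entries of the chain, each with mean $u^k$. The expected squared distance to $u^k$ is at most $Q^2/M\le s^4$. Hence some queried average $z^k$ satisfies $|z^k-u^k|\le s^2$. Continue the chain with $y^k=T(z^k)$. Since $s^2\le\varepsilon/4$, (4.3) implies
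$$\mathbb E_\pi|v_\varphi(u^k)|>\delta,\qquad k=1,\dots,K. \tag{4.5}$$

With this chain fixed, draw $\varphi_1,\dots,\varphi_m$ independently from $\pi$, and write $v_i=v_{\varphi_i}$. Assign to each index $k$ a *type* with $m$ entries. Its $i$th entry is a blank if $v_i(u^k)=0$, and is $\lfloor(\varphi_i(u^k)-\min\varphi_i)/s^2\rfloor$ otherwise. Since $\varphi_i(u^k)-\min\varphi_i\le(Q+R)^2/2\le2Q^2$, there are at most $J^m$ types. Put
$$X_l=\frac{s^2}m\sum_i|v_i(u^l)|-2Q\Big|F(u^l)-\frac1m\sum_iv_i(u^l)\Big|.$$

Suppose that $k<l$ have the same type. Lemma 3.3, with $x=u^k$, $z=z^k$ and $x'=u^l$, gives
$$\langle v_i(u^l),y^k-u^l\rangle\le-s^2|v_i(u^l)|$$
for each nonblank entry $i$. For blank entries, both sides vanish. Since $y^k\in C_l$, (4.4) yields
$$0\le\langle F(u^l),y^k-u^l\rangle\le-X_l.$$
Thus $X_l$ can be positive only at the first occurrence of a type. As $X_l\le s^2$, every sample satisfies $\sum_lX_l\le s^2J^m$.

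On the other hand, (4.5) and $|v_i|\le1$ give $\mathbb EX_l\ge s^2\delta-2Q/\sqrt m\ge s^2\delta/2$ for each $l$. Hence $K\le2J^m/\delta$, which contradicts the choice of $K$. □

The last theorem shows that this number of calls cannot be made polynomial.

**Theorem 4.4.** *There are absolute constants $c_1,\varepsilon_1>0$ such that the following holds. Let $h\ge1$ and*
$$0<\varepsilon\le\varepsilon_1,\qquad n\ge\varepsilon^{-1/17}+1,\qquad R\ge4\bar\theta/L,\qquad\bar\sigma\ge32\bar\theta^2/L.$$
*Suppose that a randomized algorithm ensures $\mathbb P(r(\hat x)\le(1+\varepsilon)\bar\theta)\ge2/3$ on all unconstrained problems whose objectives are $L/4$-strongly convex members of $\mathcal P(L,R)$. Then it makes at least $2^{c_1\varepsilon^{-1/17}}$ calls in the worst case.*

*Proof.* Put $k=\lfloor\varepsilon^{-1/17}\rfloor$, which is large when $\varepsilon_1$ is small. Rescaling arguments and values preserves $LR/\bar\theta$ and $L\bar\sigma/\bar\theta^2$. So we may assume
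$$L=2,\qquad\bar\theta^2=k^{16}+k^4+8k.$$
Write $x=(t,y)\in R\times R^k$. Any further variables are handled by adding half their squared norm, reported exactly.

Take $\Gamma$ as in Theorem 2.1, and extend it to $R^k$ by first projecting onto the cube. In the Euclidean norm, $|\Gamma|\le\sqrt k$, and $\Gamma$ is $k$-Lipschitz for large $k$.

Let $\zeta$ be uniform on the unit sphere of $R^k$, and let $\xi=\pm(k^8,k^2\zeta)$ with an independent fair sign. Let $\psi$ be the mean of $\langle\zeta,\Gamma\rangle$ over balls of radius $k^{-3}$. Then
$$|\psi-\langle\zeta,\Gamma\rangle|\le k^{-2},\qquad|\psi|\le\sqrt k,\qquad|\nabla\psi|\le k,$$
and $\nabla\psi$ is $k^5$-Lipschitz. Let $S$ be the odd function with $S'(t)=\min\{1,(2-|t|)_+\}$, so that $|S|\le3/2$. Take every objective equal to
$$f(x)=\tfrac12|x|^2+10\bar\theta^2S\Big(\frac{\langle\xi,x\rangle}{10\bar\theta^2}\Big)-k^{-6}S(t)\psi(y).$$
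The oracle returns the value $|x|^2/2$ and the vector
$$g(x)=\big(t,\ y-S'(t)\Gamma(y)\big).$$
Each answer uses one evaluation of $\Gamma$ and does not depend on $\zeta$ or the sign.

I first check that this instance is allowed. The function $f-|x|^2/2$ is bounded by $16\bar\theta^2\le\bar\sigma$. Its gradient has norm at most $2\bar\theta$ and Lipschitz constant at most $1/10+3/k\le1/2$. Hence $f$ is $1/2$-strongly convex, its gradient is 2-Lipschitz, and its minimizer has norm at most $2\bar\theta\le R$.

Moreover, $\nabla f=g+\lambda\xi+e$, where $\lambda\in[0,1]$ equals one if $|x|\le10\bar\theta$, and
$$e=\big(0,S'(t)\Gamma(y)\big)-k^{-6}\big(S'(t)\psi(y),\,S(t)\nabla\psi(y)\big).$$
We have $|e|\le2\sqrt k$. The two leading terms of $\langle\xi,e\rangle$ nearly cancel:
$$|\langle\xi,e\rangle|=\big|k^2S'(t)(\langle\zeta,\Gamma\rangle-\psi)-k^{-4}S(t)\langle\zeta,\nabla\psi\rangle\big|\le2.$$
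Therefore $|\nabla f-g|^2\le|\xi|^2+4+4k\le\bar\theta^2$, and the oracle is admissible.

Now fix $x$ with $|g(x)|>\varepsilon_0$. I claim that, over the choice of $\zeta$ and the sign,
$$\mathbb P\big(|\nabla f(x)|>(1+\varepsilon)\bar\theta\big)\ge2/5. \tag{4.6}$$
If $|x|>10\bar\theta$, then $|\nabla f(x)|>8\bar\theta$ always. Otherwise,
$$|\nabla f(x)|^2\ge|\xi|^2+2\langle\xi,g+e\rangle\ge\bar\theta^2-8k-4+2\langle\xi,g\rangle.$$
When $\langle\xi,g\rangle\ge7k$, the right side is at least $\bar\theta^2+2$. This exceeds $(1+\varepsilon)^2\bar\theta^2$, because $\varepsilon\le k^{-17}$ and $\bar\theta^2\le2k^{16}$.

Write $g=(t,g')$. If $|g'|\le\varepsilon_0/2$, then $|t|\ge\varepsilon_0/2$, and so
$$|\langle\xi,g\rangle|\ge(k^8-k^2)\varepsilon_0/2\ge7k.$$
If $|g'|>\varepsilon_0/2$, use the fact that a coordinate of $\zeta$ has density at most $\sqrt k$. It gives
$$\mathbb P(|\langle\xi,g\rangle|<7k)\le\frac{28}{\varepsilon_0\sqrt k}\le\frac15.$$
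In both cases, the fair sign yields $\mathbb P(\langle\xi,g\rangle\ge7k)\ge2/5$. This proves (4.6).

The output is independent of $\zeta$ and the sign, and it fails with probability at most $1/3$ on each instance. By (4.6), $\frac25\mathbb P(|g(\hat x)|>\varepsilon_0)\le\frac13$. Thus, with probability at least $1/6$, the output $(t,y)$ satisfies $|g(t,y)|\le\varepsilon_0<1$. In that event $S'(t)=1$ and $|y-\Gamma(y)|\le\varepsilon_0$. The projection of $y$ onto the cube is then an $\varepsilon_0$-approximate fixed point. This holds for every $\Gamma$, so Theorem 2.1 finishes the proof. □

**Remark:** For $R=4\bar\theta/L$, the class in Theorem 4.4 allows $\mathbb E\,r(\hat x)\le(1+\varepsilon)\bar\theta$ with $O(\varepsilon^{-2})$ calls, by [7] or Theorem 4.2(ii). Asking for the same level with probability $2/3$ is therefore exponentially more expensive than asking for it in expectation. All lower bounds here concern a point selected by the algorithm. They do not contradict results such as [4], which assume properties of the run, or results which assert only that some iterate is good.

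## 5. Conclusions

The constant in (1.1) looks wasteful beside the constant one in [4]. For a returned point, however, it is the exact threshold for confidence near one on smooth nonconvex problems of arbitrarily large curvature. Below it the optimal confidence is (1.2). The obstruction already appears in the plane, with a compact feasible set and arbitrarily small value errors. The matching algorithm improves the confidence $1-\kappa^{-2}$ that follows from [7], and it extends to regular nonsmooth data through the Goldstein residual.

For smooth unconstrained pseudoconvex problems with a minimizer in a known ball, every level above $\bar\theta$ can be reached with high confidence, although not at polynomial cost. The gap between the single exponential in Theorem 4.4 and the double exponential in Theorem 4.3 remains open. I have also not extended Theorem 4.3 to constrained problems, or either algorithm to unknown $\bar\theta$.

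## References

1. J. T. Li, A redistributed cutting plane bundle-type algorithm for multiobjective nonsmooth optimization, *AIMS Math.*, **7** (2022), 12827–12841.
2. K. Miettinen, *Nonlinear multiobjective optimization*, Kluwer, 1999.
3. W. Hare, C. Sagastizábal, A redistributed proximal bundle method for nonconvex optimization, *SIAM J. Optim.*, **20** (2010), 2442–2473.
4. W. Hare, C. Sagastizábal, M. Solodov, A proximal bundle method for nonsmooth nonconvex functions with inexact information, *Comput. Optim. Appl.*, **63** (2016), 1–28.
5. M. V. Solodov, S. K. Zavriev, Error stability properties of generalized gradient-type algorithms, *J. Optim. Theory Appl.*, **98** (1998), 663–680.
6. J. Bolte, T. Le, E. Moulines, E. Pauwels, Inexact subgradient methods for semialgebraic functions, arXiv:2404.19517.
7. A. Ajalloeian, S. U. Stich, On the convergence of SGD with biased gradients, arXiv:2008.00051.
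8. F. Stonyakin, I. Kuruzov, B. Polyak, Stopping rules for gradient methods for non-convex problems with additive noise in gradient, arXiv:2205.07544.
9. N. Sangsiri, Y. Tao, Distributed learning with adversarial gradient perturbations, arXiv:2605.03313.
10. A. Shyam, B. Bullins, On the limits of biased derivative information for nonconvex stochastic optimization, arXiv:2606.19553.
11. D. Kinderlehrer, P. Pedregal, Characterizations of Young measures generated by gradients, *Arch. Ration. Mech. Anal.*, **115** (1991), 329–365.
12. S. Ghadimi, G. Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, *SIAM J. Optim.*, **23** (2013), 2341–2368.
13. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981, Exposé 5.
14. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989), 379–416.
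15. Y. Babichenko, Query complexity of approximate Nash equilibria, *J. ACM*, **63** (2016), Article 36.
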